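\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dv}{\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Sym}{\operatorname{Sym}}

\begin{document}

\title[The critical rank at high temperature]{The critical rank for matrix harmonic analysis at high temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the high temperature regime $\beta N/2\to c\in(0,\infty)$, the rank-one multivariate Bessel function is described by the random mean of a Dirichlet process. We ask up to which rank $k$ the Bessel function factorises into rank-one functions, in the sense that $k$ diagonal entries of the underlying $\beta$-matrix are asymptotically independent in total variation. For uniformly bounded spectra with gaps at least of order $1/N$, the critical rank is $N^{\kappa+o(1)}$, where $\kappa=\frac{1+c}{2(1-c)}$ for $c<\frac13$ and $\kappa=1$ for $c\ge\frac13$. When $c<\frac13$, the entries beyond this rank are asymptotically singular to every mixture of i.i.d.\ sequences. Over all uniformly bounded spectra whose limit is not a point mass, the worst exponent is $\frac1{2(1-c)}$ for $c<\frac12$ and $1$ for $c\ge\frac12$. It is attained by projections.
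\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Overview}

The multivariate Bessel function $\mathcal B_a(u_1,\ldots,u_N;\theta)$, with $\theta=\beta/2$, extends the spherical integral to all Dyson indices $\beta>0$. It is the Laplace transform of a random vector $(X_1,\ldots,X_N)$. For $\beta=1,2,4$, this vector is the diagonal of a uniformly rotated self-adjoint matrix with spectrum $a=(a_1,\ldots,a_N)$.

In the \emph{high temperature regime} $N\theta\to c\in(0,\infty)$, the function of one nonzero argument is well understood. Mergny and Potters~\cite{MP} and Benaych-Georges, Cuenca and Gorin~\cite{BGCG} related its limit to the Markov--Krein correspondence. Zhang~\cite{Zh} treated heavy-tailed spectra for $c>1$, starting from the identity
\begin{equation}\label{rankone}
\mathcal B_a(u,0,\ldots,0;\theta)=\int_\R e^{ux}\rho_N^{(N\theta)}(\dv x),\qquad \rho_N=\frac1N\sum_{j=1}^N\delta_{a_j}.
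\end{equation}
Here $\rho^{(c)}$ denotes the law of the mean of the Dirichlet process with parameter $c\rho$; see~\cite{LR}.

How far does this description extend beyond rank one? For a fixed number of arguments the Bessel function factorises in the limit, at the level of Taylor coefficients, by~\cite[Theorem 3.8]{BGCG}. For fixed $\beta$, factorisation at fixed rank appears in~\cite{Cu,AN}, and growing rank has been studied on the exponential scale for $\beta=1,2$ in~\cite{GM,HK}. We look for the largest $k$ such that $X_1,\ldots,X_k$ cannot be distinguished from independent Dirichlet means.

Questions of this kind have a long history. At $\theta=0$ the $X_i$ are drawn from the spectrum without replacement. The critical $k$ is then $\sqrt N$ for distinct eigenvalues, and $N$ for a bounded number of distinct values~\cite{DF}. Han and Niles-Weed~\cite{HN} showed that sufficiently regular independent noise raises the first threshold to $N$; see also~\cite{LH}. The corresponding problem for blocks of a Haar orthogonal matrix is solved in~\cite{Ji,JM,St}. None of these results covers the present model, where the noise is neither independent nor regular. We know of no earlier total variation bound for it at growing rank.

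We find that the answer is a power of $N$ which varies continuously with $c$ and has a phase transition. The exponent comes from the following count. A Dirichlet mean lies within $\ell$ of an eigenvalue with probability at least $\ell^{c}$. For $c<1$, this exceeds the total length $N\ell$ of these neighbourhoods once $\ell<N^{-1/(1-c)}$. So a fraction $N^{-c/(1-c)}$ of the diagonal entries is visibly attached to an eigenvalue. Such an entry uses up its eigenvalue, whereas independent entries start to repeat eigenvalues when
\[
kN^{-c/(1-c)}\approx\sqrt N,\qquad\text{that is,}\qquad k\approx N^{\frac{1+c}{2(1-c)}}.
\]
We make this obstruction rigorous. The larger part of the paper shows that no other obstruction appears at a smaller power of $N$ when the limiting spectrum has no atoms. We also show that with atoms, another one can.

\subsection{Preliminaries and main results}

\subsubsection{Diagonal entries}
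Let $a=(a_1\le\dots\le a_n)$, and let $w=(w_1,\ldots,w_n)$ have the Dirichlet distribution with all parameters equal to $\theta$. A \emph{corner step} produces
\begin{equation}\label{step}
X=\sum_{j}w_ja_j,\qquad b=\Big(\text{the $n-1$ ordered zeros of }\sum_j w_j\prod_{l\ne j}(z-a_l)\Big).
\end{equation}
The vector $b$ is the spectrum of the compression of $\operatorname{diag}(a)$ to the orthogonal complement of $(\sqrt{w_j})_j$. Hence $b$ interlaces $a$, and $X=\sum a_j-\sum b_j$. Repeating the step with fresh weights gives $X_1,\ldots,X_n$. The combinatorial formula for the Bessel function (\cite{GK}; see~\cite[Definition 1.1 and Section 6.2.3]{AN}) states that
\begin{equation}\label{comb}
\mathcal B_a(u_1,\ldots,u_n;\theta)=\E\exp(u_1X_1+\dots+u_nX_n).
\end{equation}
Since $\mathcal B_a$ is symmetric in $u$, the $X_i$ are exchangeable. We write $P_k^a$ for the law of $(X_1,\ldots,X_k)$, $\rho_a$ for the empirical measure of $a$, and $\mu_a=P_1^a=\rho_a^{(n\theta)}$.

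\begin{assumption}\label{ass}
We have $\theta=\theta_N$ with $N\theta\to c\in(0,\infty)$. The spectra $a^{(N)}$ lie in $[0,1]^N$, and their empirical measures $\rho_N$ converge weakly to a measure $\rho$ which is not a point mass.
\end{assumption}

Any bounded interval can replace $[0,1]$, by an affine change. Let $\|\cdot\|$ be the total variation norm of a signed measure. For $k=k_N\le N$ put
\[
D_N(k)=\tfrac12\big\|P_k^{a^{(N)}}-(\rho_N^{(N\theta)})^{\otimes k}\big\|\in[0,1].
\]
By~\eqref{rankone} and~\eqref{comb}, $2D_N(k)$ is the Fourier--Stieltjes norm of the function
\begin{equation}\label{fact}
\mathcal B_{a^{(N)}}(it_1,\ldots,it_k,0,\ldots,0;\theta)-\prod_{j=1}^k\mathcal B_{a^{(N)}}(it_j,0,\ldots,0;\theta),\qquad t\in\R^k.
\end{equation}

\subsubsection{Main results}
Define
\[
\kappa(c)=\begin{cases}\dfrac{1+c}{2(1-c)},&c<\frac13,\\[6pt]1,&c\ge\frac13,\end{cases}
\qquad\qquad
\kappa_0(c)=\begin{cases}\dfrac{1}{2(1-c)},&c<\frac12,\\[6pt]1,&c\ge\frac12.\end{cases}
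\]

\begin{theorem}[Diffuse spectra]\label{thm1}
Let Assumption~\ref{ass} hold and let $\varepsilon>0$.
\begin{enumerate}
\item \textbf{Below the critical rank.} If $\rho$ has no atoms and $k\le N^{\kappa(c)-\varepsilon}$, then
\[
D_N(k)\le N^{-1+o(1)}k^{1/\kappa(c)}\longrightarrow0.
\]
\item \textbf{Above the critical rank.} Let $c<\frac13$, and suppose that $a^{(N)}_{j+1}-a^{(N)}_j\ge d_0/N$ for all $j,N$ and some $d_0>0$. If $k\ge N^{\kappa(c)+\varepsilon}$, there are Borel sets $E_N\subset\R^k$ such that
\[
P_k^{a^{(N)}}(E_N)\to1,\qquad \sup_\nu\nu^{\otimes k}(E_N)\to0,
\]
where $\nu$ runs over all probability measures on $\R$. In particular $D_N(k)\to1$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Arbitrary spectra]\label{thm2}
Let Assumption~\ref{ass} hold and let $\varepsilon>0$.
\begin{enumerate}
\item \textbf{Universal range.} If $k\le N^{\kappa_0(c)-\varepsilon}$, then $D_N(k)\le N^{-1+o(1)}k^{1/\kappa_0(c)}\to0$.
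\item \textbf{Projections.} If $c<\frac12$, all $a_j^{(N)}\in\{0,1\}$ and $k\ge N^{\kappa_0(c)+\varepsilon}$, then $D_N(k)\to1$.
\item \textbf{Linear rank.} For every $c$, $D_N(k)\to0$ implies $k=o(N)$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item The gap condition holds for the quantiles of any bounded density on $[0,1]$, for instance for $a_j=j/N$. For these spectra the critical exponent is $\kappa(c)$ for every $c>0$.
\item At $\theta=0$, projections have critical exponent $1$~\cite{DF}. Since $\kappa_0(0^+)=\frac12$, their exponent is discontinuous at $c=0$. For $0<c<\frac12$ they are strictly worse than diffuse spectra, which reverses the order at $\theta=0$.
\item The upper bounds control~\eqref{fact} uniformly in $t\in\R^k$. The lower bounds concern its Fourier--Stieltjes norm, not its individual values.
\end{enumerate}
\end{remark}

\subsubsection{Strategy of the proofs}\

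\smallskip\noindent\emph{Step I.} A corner step replaces only polylogarithmically many eigenvalues, and barely moves the others. This gives $\mu_b\approx(1+h)\mu_a$, where $h$ has size about $1/N$ in $L^q(\mu_a)$ whenever $q(1-c)<1$ and $q\le 2$.

\smallskip\noindent\emph{Step II.} We replace the entries by independent ones, one at a time, as in Lindeberg's method. Exchangeability lets us symmetrise each error, which reduces it by a power of $k$. This proves Theorem~\ref{thm2}(1). The cancellation is of the same kind as in the doubly centred expansion of~\cite{HN}.

\smallskip\noindent\emph{Step III.} If $\rho$ has no atoms, the dependence between two entries is controlled in $L^{2q-1}$ rather than $L^q$. The reason is that $X$ keeps an $L^q$ density when one new eigenvalue is prescribed. This proves Theorem~\ref{thm1}(1).

\smallskip\noindent\emph{Step IV.} The lower bounds come from explicit events. For separated spectra we use the count above. For projections we use pairs of entries whose sum is almost exactly $1$.

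\subsubsection{Organisation of the paper}
Section~\ref{s2} contains estimates for the Dirichlet mean. The theorems are proved in Section~\ref{s3} and discussed in Section~\ref{s4}. Two general inequalities are proved in the Appendix.

\section{The Dirichlet process and its random mean}\label{s2}

\subsection{Conventions and stick breaking}

A sequence of ordered vectors $a\in[0,1]^n$, indexed by $N$, is \emph{admissible} if $n/N\to1$ and $\rho_a\to\rho$. Our estimates hold for every admissible sequence and all large $N$. They are therefore uniform over any family from which only admissible sequences can be selected, since one may select a worst member for each $N$. The vectors reached by a given number $o(N)$ of corner steps form such a family, by interlacing.

We write $x\lesssim y$ for $x\le N^{o(1)}y$, and set
\[
c_n=n\theta,\qquad L=\log^2N,\qquad\tau=N^{-A},
\]
where $A$ is a large constant. A quantity is \emph{negligible} if it is $O(N^C\tau^\delta)$ with exponents $C,\delta>0$ that do not depend on $A$. We take $A$ so large that all negligible quantities below are $O(N^{-10})$. For measures, ``$\sigma\le\sigma'$ up to an error $\eta$'' means $\|(\sigma-\sigma')_+\|\le\eta$. An absolutely continuous measure is identified with its Lebesgue density. For the vector $a$ under discussion we write $\mu=\mu_a$, and $\|\cdot\|_q$ is the norm of $L^q(\mu)$ or $L^q(\mu^{\otimes m})$.

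The \emph{depth} of a point $t$ is
\[
\omega(t)=\min\{\rho_a((-\infty,t]),\rho_a([t,\infty))\},\qquad \omega_j=\omega(a_j).
\]
We have $\omega_j\ge\min\{j,n+1-j\}/n$, with equality for distinct entries. Thus $\frac1n\sum_j\omega_j^{-1}\lesssim1$.

Sethuraman's identity~\cite{Se} allows us to write
\begin{equation}\label{stick}
w=B\mathbf e_J+(1-B)w',\qquad X=Ba_J+(1-B)X'.
\end{equation}
Here $B\sim\mathrm{Beta}(1,c_n)$, $J$ is uniform on $\{1,\ldots,n\}$, $w'$ is a copy of $w$, and these three are independent. Consequently
\begin{equation}\label{dens}
\mu(y)=c_n\E\Big[\frac{|a_J-y|^{c_n-1}}{|a_J-X'|^{c_n}};\ y\text{ lies between }X'\text{ and }a_J\Big].
\end{equation}
This density is positive on $(a_1,a_n)$. As all distances are at most $1$,
\begin{equation}\label{lowdens}
\mu(y)\ge c_n\,\omega(y)\quad\text{a.e., if }c_n\le1.
\end{equation}

Iterating~\eqref{stick} gives $w=\sum_m\pi_m\mathbf e_{J_m}$, with sticks $\pi_m=B_m\prod_{i<m}(1-B_i)$. Let $K$ be the first $m$ with $\prod_{i\le m}(1-B_i)<\tau^{11}$. At most $K$ sticks, and at most $K$ coordinates of $w$, are $\ge\tau^{11}$. The variable $K-1$ is Poisson with mean $11c_n\log(1/\tau)$, so
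\begin{equation}\label{poisson}
\E[K^2;K>L]\text{ is negligible.}
\end{equation}

\subsection{Negative moments and stability}

Put $c_*=\min\{1,c(1-\max_x\rho(\{x\}))\}>0$, and fix $\alpha\in(0,c_*)$.

\begin{lemma}\label{neg}
Let $a$ be admissible and $0<p<c_*$. Let $d_1,\ldots,d_n$ be real numbers such that, for some $x\in\R$, $|d_i|\ge|a_i-x|$ for all $i$. Then, for every $l$ and $0<\eta\le\frac12$,
\[
\E\Big|\sum_id_iw_i\Big|^{-p}\le C,\qquad \E\Big[\Big|\sum_id_iw_i\Big|^{-p};w_l\ge\eta\Big]\le C\theta\log(1/\eta).
\]
\end{lemma}

\begin{proof}
Take $p'\in(p,c_*)$. By weak convergence there is $\delta>0$ such that, for large $N$ and all $x$, at least $1+p'/\theta$ indices satisfy $|a_i-x|\ge\delta$. Write $w_i=\gamma_i/\Gamma$, where the $\gamma_i$ are independent $\mathrm{Gamma}(\theta)$ variables and $\Gamma$ is their sum. The characteristic function of $Y=\sum_{i\ne l}d_i\gamma_i$ has modulus at most $(1+\delta^2u^2)^{-p'/2}$. The Fourier transform of $|y|^{-p}$ is a multiple of $|u|^{p-1}$, so
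\[
\sup_y\E|Y-y|^{-p}\le C\int_\R|u|^{p-1}(1+\delta^2u^2)^{-p'/2}\dv u\le C.
\]
The event $\{1\le\Gamma\le2\}$ is independent of $w$, and its probability is bounded below. On this event $|\sum d_iw_i|^{-p}\le2|Y+d_l\gamma_l|^{-p}$ and $\gamma_l\ge w_l$. Now condition on $\gamma_l$, and use $\PP(\gamma_l\ge\eta)\le C\theta\log(1/\eta)$.
\end{proof}

In particular, $\PP(|X-x|\le\eta)\le C\eta^\alpha$ for all $x$ and $\eta$. Call a law on $\R^r$ \emph{regular} if translating one coordinate by $y$ changes it by at most $C|y|^\alpha$ in norm.

\begin{lemma}\label{stab}
Two regular laws on $\R^r$ that can be coupled within distance $\delta\le1$ in each coordinate differ by at most $Cr\delta^{\alpha/2}$. If $a,a'\in[0,1]^n$ are admissible and $r=o(N)$, then $P^a_r$ is regular and
\[
\|P_r^a-P_r^{a'}\|\le Cr\max_j|a_j-a'_j|^{\alpha/2}.
\]
\end{lemma}

\begin{proof}
Convolve both laws with the uniform law on $[0,\sqrt\delta]^r$. Each changes by at most $Cr\delta^{\alpha/2}$, and the two results differ by at most $2r\sqrt\delta$. This proves the first claim.

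The law of $B$ in~\eqref{stick} is regular. Given $(J,X')$, translating $X$ by $y$ amounts to translating $B$ by $y/(a_J-X')$. So $\mu$ changes by at most $C|y|^\alpha\E|a_J-X'|^{-\alpha}\le C|y|^\alpha$. Conditioning on the first $r-1$ corner steps gives the same bound for the last coordinate of $P^a_r$, and exchangeability gives it for all coordinates. Finally, use the same weights for $a$ and $a'$. By Weyl's inequality, successive spectra remain within $\max_j|a_j-a_j'|$ of each other, and hence so do the diagonal entries.
\end{proof}

\subsection{Adding one eigenvalue}

For $t,x\in[0,1]$, let $T_t\delta_x$ be the image under $\xi\mapsto x+\xi(t-x)$ of the measure
\[
\xi^{-1}(1-\xi)^{c_n-1}\,\ind\{0<\xi<1,\ \xi|t-x|\ge\tau^7\}\,\dv\xi .
\]
Extend $T_t$ to measures by linearity. Then $\|T_t\sigma\|\lesssim\|\sigma\|$.

\begin{lemma}\label{add}
Let $\hat a$ be admissible of length $\hat n$, where $|\hat n-n|\le L$, and let $t\in[0,1]$. Up to negligible errors,
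\[
-\frac LN\mu_{\hat a}\le\mu_{\hat a\cup t}-\mu_{\hat a}\le C\theta\,T_t\mu_{\hat a}.
\]
The part of $\mu_{\hat a\cup t}$ on which $t$ has weight at least $\tau^6$ has mass at most $L/N$. Up to a negligible error, this part is at most $C\theta T_t\mu_{\hat a}$.
\end{lemma}

\begin{proof}
The measure $\mu_{\hat a\cup t}$ is the law of $\hat X+\xi(t-\hat X)$, where $\hat X\sim\mu_{\hat a}$ and $\xi\sim\mathrm{Beta}(\theta,\hat n\theta)$ are independent. We have $\PP(\xi\ge\tau^6)\le C\theta\log(1/\tau)\le L/N$. Given a value $\xi<\tau^6$, the law is at negligible distance from $\mu_{\hat a}$, by Lemma~\ref{stab}. The events $\xi>1-\tau$ and $|t-\hat X|<\tau$ have negligible probability. In the remaining case $\xi|t-\hat X|\ge\tau^7$. There the density of $\xi$ is at most $C\theta\xi^{-1}(1-\xi)^{c_n-1}$, because $\tau^{-L\theta}\to1$.
\end{proof}

We now compare $T_t\mu$ with $\mu$. No regularity of the spectrum is needed, even at its edges. Let $I_{jl}$ be the set of points between $a_j$ and $a_l$ at distance more than $\tau^4$ from both.

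\begin{lemma}\label{g}
Let $a$ be admissible, $1<q\le2$ and $q(1-c)<1$. There are functions $g_t\ge0$, for $t\in[a_1,a_n]$, such that $\|T_t\mu-g_t\mu\|$ is negligible and
\begin{equation}\label{gq}
\|g_t\|_q^q\lesssim\omega(t)^{1-q},
\end{equation}
uniformly in $t$. Moreover, uniformly in $y$,
\begin{equation}\label{gav}
\frac1n\sum_jg_{a_j}(y)\lesssim1,\qquad \frac1{n^2}\sum_{j,l}\int_{I_{jl}}g_t(y)\frac{\dv t}{|t-a_j|}\lesssim1 .
\end{equation}
\end{lemma}

\begin{proof}
For $r=1,2$, write $|\xi|=\xi_1+\dots+\xi_r$ and define
\[
M_r=\frac1{n^r}\sum_{j_1,\ldots,j_r}\int_{\xi_i\ge\tau^{11},\,|\xi|<1}\mathrm{Law}\Big(\sum_{i}\xi_ia_{j_i}+(1-|\xi|)X\Big)\frac{(1-|\xi|)^{c_n-1}}{\xi_1\cdots\xi_r}\,\dv\xi .
\]
The law of $(\pi_m)$ is invariant under size-biased permutation~\cite{Pi}. An expected sum over all sticks is therefore computed from the first stick, with weight $1/\pi_1$. An expected sum over ordered pairs is computed from the first two, with weight $(1-\pi_1)/(\pi_1\pi_2)$. If $K'\le K$ denotes the number of sticks of size at least $\tau^{11}$, this gives
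\[
c_nM_1=\E[K';X\in\cdot\,],\qquad c_n^2M_2=\E[K'(K'-1);X\in\cdot\,].
\]
By~\eqref{poisson}, $M:=M_1+M_2\le CL^2\mu$ up to a negligible error. Let $G=\{y:\mu(y)>0,\ M(y)\le2CL^2\mu(y)\}$. Then $M(G^c)$ is negligible. We set $g_t=\ind_G\,T_t\mu/\mu$.

The first bound in~\eqref{gav} follows from $\frac1n\sum_jT_{a_j}\mu\le M_1$. For the second, substitute $t=a_j+\xi'(a_l-a_j)$, $\xi_1=\xi(1-\xi')$ and $\xi_2=\xi\xi'$. Then $\xi_1,\xi_2\ge\tau^{11}$ and
\[
\frac{\dv\xi}{\xi}\,\frac{\dv t}{|t-a_j|}=\frac{\dv\xi\,\dv\xi'}{\xi\xi'}\le\frac{\dv\xi_1\dv\xi_2}{\xi_1\xi_2}.
\]
So the second expression in~\eqref{gav} is at most $\ind_GM_2/\mu$.

For~\eqref{gq}, note that on its support $T_t\delta_x$ has the density
\[
k_t(x,y)=\frac1{|y-x|}\Big(\frac{t-y}{t-x}\Big)^{c_n-1}.
\]
Let $y=x+\xi(t-x)$ be in this support, and suppose that $t$ lies between $x$ and $a_j$, possibly with $t=a_j$. Then $y$ is in the support of $T_{a_j}\delta_x$, and $(a_j-y)/(a_j-x)\in[1-\xi,1]$. At least $n\omega(t)$ indices $j$ are of this kind. Hence
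\[
\bar k(x,y):=\frac1n\sum_jk_{a_j}(x,y)\ge\omega(t)(1-\xi)^{(1-c_n)_+}k_t(x,y),
\]
and therefore
\[
\int k_t^q\,\bar k^{1-q}\,\dv y\le\omega(t)^{1-q}\int_{\tau^7}^1\xi^{-1}(1-\xi)^{-q(1-c_n)_+}\dv\xi\lesssim\omega(t)^{1-q}.
\]
Integrate against $\mu(\dv x)$. The function $(u,v)\mapsto u^qv^{1-q}$ is convex, and $\int\bar k\,\mu(\dv x)\le M$. Thus
\[
\int(T_t\mu)^qM^{1-q}\,\dv y\lesssim\omega(t)^{1-q}.
\]
Restricting to $G$ gives~\eqref{gq}. By H\"older's inequality, $T_t\mu(G^c)\lesssim(nM(G^c))^{1-1/q}$, which is negligible.
\end{proof}

\section{Proofs of the main theorems}\label{s3}

\subsection{One corner step}\label{s3.1}

In this subsection and the next, $a$ is admissible and has all gaps at least $\tau$. The exponent $q$ is as in Lemma~\ref{g}, and $p=1-1/q$. The entries of $b$ are the zeros of
\[
R(z)=\sum_j\frac{w_j}{z-a_j}.
\]
Let $R_j$ be this sum with the $j$th term removed. Put
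\[
S=\{j:w_j\ge\tau^6\},\qquad U=\{t\in b:|t-a_j|>\tau^4\text{ for all }j\}.
\]
We call the points of $U$ the \emph{new} eigenvalues. By Lemma~\ref{add}, $\PP(j\in S)\le L/N$.

Let $t\in U$, and let $W$ be the total weight on one side of $t$. The equation $R(t)=0$ gives $W\tau^{-4}\ge1-W$, so $W\ge\tau^4/2$. The indices outside $S$ carry total weight at most $n\tau^6$. Hence
\begin{equation}\label{hull}
\text{if }U\ne\emptyset,\text{ then }X\text{ and all points of $U$ lie between }a_{\min S}\text{ and }a_{\max S}.
\end{equation}
For $X$ this follows from $X-a_{\max S}\le n\tau^6-\tau\cdot\tau^4/2<0$ and the symmetric bound.

Let $\mathcal G$ be the event that $|S|\le L$ and $|R_j(a_j)|\ge\tau$ for all $j$. Its complement has negligible probability, by~\eqref{poisson} and by Lemma~\ref{neg} with $x=a_j$.

\begin{proposition}\label{h}
There is a random function $h$, which vanishes outside $\mathcal G$ and satisfies $\int h\,\dv\mu=0$, such that
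\begin{align}
&\E\|\mu_b-(1+h)\mu\|\lesssim N^{-2},\label{h1}\\
&N|h(y)|\lesssim1+\sum_{j\in S}g_{a_j}(y)+\sum_{t\in U}g_t(y),\qquad N\,\E|h(y)|\lesssim1,\label{h2}\\
&\|h\|_1\lesssim N^{-1},\qquad\|h\|_q\lesssim N^{-1/q},\qquad \E\|h\|_q^m\lesssim N^{-m}\quad(0<m\le1/p).\label{h3}
\end{align}
\end{proposition}

\begin{proof}
Work on $\mathcal G$. On $[a_j-\tau^4,a_j+\tau^4]$ we have $|R_j'|\le4\tau^{-2}$. So $R_j$ has constant sign there, and $|R_j|\ge\tau/2$. A zero $z$ of $R$ in this interval satisfies $z-a_j=-w_j/R_j(z)$, and so lies on a prescribed side of $a_j$. By interlacing there is at most one. If $j\notin S$, then $w_j\tau^{-4}<\tau/2$, so $R$ changes sign on that side and there is exactly one.

Thus $b$ is obtained from $a$ by deleting some of the $a_j$ with $j\in S$, adding the points of $U$, and moving the other entries by at most $\tau^4$. In particular $|U|\le L$. By Lemma~\ref{stab}, the last operation has a negligible effect on the law of the mean. Apply Lemma~\ref{add} to each deletion and each addition. All intermediate laws are within $N^{-1+o(1)}$ of $\mu$, so we may replace them by $\mu$ in the bounds, at a cost of $N^{-2+o(1)}$. For a deterministic $\Lambda\lesssim1/N$ we obtain, up to errors $N^{-2+o(1)}$,
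\[
-\Lambda\Big(1+\sum_{j\in S}g_{a_j}\Big)\mu\le\mu_b-\mu\le\Lambda\Big(1+\sum_{t\in U}g_t\Big)\mu .
\]
Let $h_0$ be $\mu_b/\mu-1$ truncated to these bounds, and put $h_0=0$ outside $\mathcal G$. Then~\eqref{h1} holds for $h_0$, and $\|h_0\|_1\lesssim1/N$.

By~\eqref{gav}, $\E(h_0)_-\lesssim1/N$ pointwise. Exchangeability gives $\E\mu_b=\mu$, so $\|\E h_0\|_1\lesssim N^{-2}$. Let $V=\{y:\E h_0(y)>1/N\}$. Since $\E|h_0|=2\E(h_0)_-+\E h_0$, we have $\E|h_0|\lesssim1/N$ outside $V$, and
\[
\int_V\E|h_0|\,\dv\mu\lesssim\int_V\E h_0\,\dv\mu\lesssim N^{-2}.
\]
Therefore $h=\ind_{V^c}h_0-\int_{V^c}h_0\,\dv\mu$ satisfies~\eqref{h1},~\eqref{h2} and the first bound in~\eqref{h3}.

By~\eqref{gq} and~\eqref{hull}, $N\|h\|_q\lesssim\max_{j\in S}\omega_j^{-p}$. The other two bounds in~\eqref{h3} follow from $\omega_j\ge1/n$ and $\sum_j\PP(j\in S)\omega_j^{-1}\lesssim1$.
\end{proof}

For $m\ge1$ define
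\[
H_m(x,y_1,\ldots,y_m)=\E[h(y_1)\cdots h(y_m)\mid X=x].
\]
By Jensen's inequality and~\eqref{h3},
\begin{equation}\label{Hm}
\|H_m\|_q\le(\E\|h\|_q^{mq})^{1/q}\lesssim N^{-m}\qquad\text{if }m(q-1)\le1 .
\end{equation}

\subsection{Prescribing a new eigenvalue}\label{s3.2}

The next proposition improves~\eqref{Hm} for $m=1$. It is the only place in the upper bounds where atoms must be excluded.

\begin{proposition}\label{pair}
Suppose that $\rho$ has no atoms, $c<\frac12$ and $\frac c2<p<\min\{c,\frac13\}$. Put $s=2q-1$. Then $H_1=H'+H''$, where $\|H'\|_s\lesssim1/N$ and $\|H''\|_1$ is negligible.
\end{proposition}

\begin{proof}
Here $2(q-1)\le1$. By~\eqref{h2}, $N|H_1|\lesssim1+K_{\rm old}+K_{\rm new}$, where
\[
K_{\rm old}(x,y)=\sum_j\PP(j\in S\mid X=x)\,g_{a_j}(y),\qquad
K_{\rm new}(x,y)=\E\Big[\ind_{\mathcal G}\sum_{t\in U}g_t(y)\Bigm|X=x\Big].
\]
Apply Lemma~\ref{add} with $\hat a=a\setminus a_j$. Up to negligible errors it gives $\mu_{\hat a}\le2\mu$, and then $\PP(j\in S,X\in\cdot\,)\le C\theta g_{a_j}\mu$. So $K_{\rm old}\le\frac Cn\sum_jg_{a_j}\otimes g_{a_j}$, up to a negligible error in $L^1$. By Lemma~\ref{bilinear},~\eqref{gq} and~\eqref{gav},
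\[
\Big\|\frac1n\sum_jg_{a_j}\otimes g_{a_j}\Big\|_s^s\lesssim\frac1n\sum_j\omega_j^{-2(q-1)}\lesssim1 .
\]
It remains to prove that $\|K_{\rm new}\|_s\lesssim1$.

\smallskip\noindent\emph{Step I: a Kac--Rice formula.}
We share each zero $t$ of $R$ among the indices $j$, with the weights
\[
\chi_j(t)=\frac{w_j}{(t-a_j)^2|R'(t)|},\qquad\sum_j\chi_j(t)=1 .
\]
Fix $j$ and put $c'=(n-1)\theta$. Write $w_j=\zeta/(1+\zeta)$, and $w_i=u_i/(1+\zeta)$ for $i\ne j$. Then $u$ is a Dirichlet vector independent of $\zeta$. The density $\varphi$ of $\zeta$ satisfies
\begin{equation}\label{phi}
\zeta\varphi(\zeta)=\frac{\Gamma(c_n)}{\Gamma(\theta)\Gamma(c')}\,\frac{\zeta^\theta}{(1+\zeta)^{c_n}}\le C\theta(1+\zeta)^{-c'}.
\end{equation}
Let $Z(t)=(a_j-t)\sum_{i\ne j}u_i/(t-a_i)$, so that $(1+\zeta)R(t)=(\zeta-Z(t))/(t-a_j)$. The zeros of $R$ are the solutions of $Z(t)=\zeta$, and at such a point $\chi_j(t)=\zeta/(|t-a_j||Z'(t)|)$. For fixed $u$, change variables from $\zeta$ to $t$. For every $\Phi\ge0$ this gives
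\begin{equation}\label{KR}
\E\sum_{t\in b}\chi_j(t)\Phi(w,t)=\int\frac{\dv t}{|t-a_j|}\,\E_u\big[\zeta\varphi(\zeta)\Phi(w,t);\ \zeta>0\big].
\end{equation}
On the right, $\zeta=Z(t)$ and $w$ is determined by $(\zeta,u)$.

When $U\neq\emptyset$, let $l(j)$ be the smallest index of minimal depth in $S\setminus\{j\}$. Let $n_{j,t}$ be the number of entries of $a$ which $t$ separates from $a_j$. If $t\in U$, one of these entries has its index in $S$, by~\eqref{hull}. Hence $\omega_{l(j)}\le n_{j,t}/n$.

Consider the set of triples $z=(j,l,t)$ such that $l\ne j$, $t\in[a_1,a_n]$, $\min_i|t-a_i|>\tau^4$ and $\omega_l\le n_{j,t}/n$. Equip it with the measure $\mathsf m(\dv z)=n^{-2}\dv t/|t-a_j|$. With the conventions of~\eqref{KR}, define
\[
F_z=n^2\,\E_u\big[\zeta\varphi(\zeta);\ \zeta>0,\ \mathcal G,\ l(j)=l,\ X\in\cdot\,\big].
\]
Summing~\eqref{KR} over $j$ gives, for every $\Psi\ge0$,
\begin{equation}\label{palm}
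\E\Big[\ind_{\mathcal G}\sum_{t\in U}\Psi(X,t)\Big]=\int\mathsf m(\dv z)\int\Psi(x,t)F_z(\dv x).
\end{equation}

\smallskip\noindent\emph{Step II: $\|F_z\|_{L^q(\dv x)}\lesssim1$, uniformly in $z$.}
For $i\ne j$ put $\lambda_i=(a_j-a_i)/(t-a_i)$, and let $\epsilon_i$ be its sign. Then $\tau\le|\lambda_i|\le\tau^{-4}$. Since $\lambda_i=1+(a_j-t)/(t-a_i)$, the equation $\zeta=Z(t)$ yields
\begin{equation}\label{shift}
1+\zeta=\sum_iu_i\lambda_i,\qquad X=a_j-t+\frac{\sum_iu_i\lambda_ia_i}{\sum_iu_i\lambda_i}.
\end{equation}
Let $v_i=u_i|\lambda_i|/\sum_{i'}u_{i'}|\lambda_{i'}|$. We use the quasi-invariance of the Dirichlet law under multipliers (compare~\cite{TVY}):
\begin{equation}\label{quasi}
\E\Big[\Big(\sum_iu_i|\lambda_i|\Big)^{-c'}\Phi(v)\Big]=\prod_{i\ne j}|\lambda_i|^{-\theta}\;\E\,\Phi(u).
\end{equation}
To check it, put $u=\gamma/\sum\gamma_i$ and integrate $\Phi(v)$ against $\prod_ie^{-|\lambda_i|\gamma_i}\gamma_i^{\theta-1}\dv\gamma_i/\Gamma(\theta)$. Integrating out $\sum\gamma_i$ gives the left side, and rescaling each $\gamma_i$ gives the right side.

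For every $\eta\in(0,1)$,
\[
\prod_{i\ne j}|\lambda_i|^{-\theta}\le\prod_{i\ne j}|a_j-a_i|^{-\theta}\le\eta^{-c_n}N^{Ac_n\rho_a([a_j-\eta,a_j+\eta])}.
\]
As $\rho$ has no atoms, this product is $\lesssim1$. Also, $l\in S$ implies $u_l\ge\tau^6$ and hence $v_l\ge\tau^{11}$. Combining~\eqref{phi},~\eqref{shift} and~\eqref{quasi}, we find
\begin{equation}\label{Fz}
F_z\lesssim N\,\E\big[\sigma^{-c'};\ \sigma>0,\ v_l\ge\tau^{11},\ a_j-t+Y\in\cdot\,\big].
\end{equation}
In this formula $v$ is itself a Dirichlet vector, $\sigma=\sum_i\epsilon_iv_i$ and $Y=\sigma^{-1}\sum_i\epsilon_iv_ia_i$.

Write $v=B\mathbf e_J+(1-B)v'$ as in~\eqref{stick}, and put $Q=\sum_i\epsilon_iv_i'(a_i-a_J)$. Given $(J,v')$, the map $B\mapsto Y=a_J+(1-B)Q/\sigma$ is fractional linear, with $|\dv Y/\dv B|=|Q|/\sigma^2$. Push forward the measure $c'(1-B)^{c'-1}\sigma^{-c'}\ind_{\sigma>0}\,\dv B$ by this map. The $q$th power of the resulting density has integral
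\[
(c')^q|Q|^{1-q}\int_0^1(1-B)^{q(c'-1)}\sigma^{q(2p-c')}\ind_{\sigma>0}\,\dv B\le C|Q|^{1-q},
\]
because $\sigma\le1$ and $c'\to c\in(p,2p)$. The event $v_l\ge\tau^{11}$ forces $J=l$ or $v'_l\ge\tau^{11}$. By~\eqref{Fz}, Minkowski's inequality and Lemma~\ref{neg},
\[
\|F_z\|_{L^q(\dv x)}\lesssim N\,\E\big[|Q|^{-p}(\ind_{J=l}+\ind_{v_l'\ge\tau^{11}})\big]\lesssim1 .
\]

\smallskip\noindent\emph{Step III: conclusion.}
Put $\omega_z=\min\{\omega_j,\omega_l\}$ and $f_z=F_z/\mu$. By~\eqref{hull}, $F_z$ is carried by points of depth at least $\omega_z$. So Step II and~\eqref{lowdens} give $\|f_z\|_q^q\lesssim\omega_z^{1-q}$. Also $\omega(t)\ge\min\{\omega_j,n_{j,t}/n\}\ge\omega_z$, so $\|g_t\|_q^q\lesssim\omega_z^{1-q}$.

By~\eqref{palm}, $K_{\rm new}=\int f_z\otimes g_t\,\mathsf m(\dv z)$, and $\int f_z\,\mathsf m(\dv z)\le L$ almost everywhere. For given $(j,t)$, at most $2n_{j,t}$ indices $l$ are allowed, while $t\in I_{jl'}$ for exactly $n_{j,t}$ indices $l'$. Hence $\int g_t\,\mathsf m(\dv z)\lesssim1$, by the second bound in~\eqref{gav}. Lemma~\ref{bilinear} now gives
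\[
\|K_{\rm new}\|_s^s\lesssim\int\omega_z^{-2(q-1)}\mathsf m(\dv z)\lesssim\frac1{n^2}\sum_{j,l}(\omega_j^{-1}+\omega_l^{-1})\lesssim1.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm1}(1) and Theorem~\ref{thm2}(1)}\label{s3.3}

Let $1\le r<k\le N^{1-\varepsilon}$. Let $\Sym$ denote averaging over permutations of the coordinates, and set
\[
\mathcal D(a,r)=\|P_r^a-\mu_a^{\otimes r}\|,\qquad \mathcal E(a,r)=\big\|\Sym\E[\delta_X\otimes\mu_b^{\otimes r}]-\mu_a^{\otimes(r+1)}\big\|.
\]
The measure $P^a_{r+1}=\E[\delta_X\otimes P_r^b]$ is symmetric, and $\Sym$ is a contraction. Therefore
\[
\mathcal D(a,r+1)\le\E\,\mathcal D(b,r)+\mathcal E(a,r),\qquad\mathcal D(a,1)=0.
\]
We iterate this inequality, starting from $a^{(N)}$. Before each use we replace $a_j$ by $(1-n\tau)a_j+j\tau$. This makes all gaps at least $\tau$, and it changes $\mathcal D$ negligibly by Lemma~\ref{stab}. The vectors that can occur form a family of admissible sequences. It follows that
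\begin{equation}\label{sum}
2D_N(k)\le\sum_{r<k}\sup_a\mathcal E(a,r)+O(N^{-9}),
\end{equation}
where the supremum is over vectors to which Section~\ref{s3.1} applies uniformly.

For a function $H$ of at most $r+1$ variables, let $[H]$ be the $L^1(\mu^{\otimes(r+1)})$ norm of its symmetrisation over $r+1$ variables. By~\eqref{h3}, $\|(1+h)\mu\|^r\le2$. So by~\eqref{h1} we may replace $\mu_b$ by $(1+h)\mu$ in $\mathcal E$, at a cost $\lesssim rN^{-2}$. Expanding the tensor power gives
\begin{equation}\label{expand}
\mathcal E(a,r)\lesssim rN^{-2}+\sum_{m=1}^r\binom rm[H_m].
\end{equation}

For the higher terms, condition on $w$ and symmetrise first over the last $r$ coordinates. Since $h$ is centred, Lemma~\ref{sym} gives $\binom rm[H_m]\le\E(2r^{1/q}\|h\|_q)^m$. By~\eqref{h3}, $2r^{1/q}\|h\|_q\le\frac12$ for large $N$. Hence
\begin{equation}\label{tail}
\sum_{m\ge m_0}\binom rm[H_m]\lesssim r^{m_0/q}N^{-m_0}\qquad\text{if }m_0\le1/p.
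\end{equation}

Let $\Pi$ be the operator that centres a function in each of its variables. We have $H_1=\Pi H_1+\E h$. Moreover $\|\E h\|_1\lesssim N^{-2}$, by~\eqref{h1} and $\E\mu_b=\mu$. Thus, whenever $H_1=H'+H''$ with $\|H''\|_1$ negligible, Lemma~\ref{sym} gives
\begin{equation}\label{first}
r[H_1]\lesssim rN^{-2}+r^{2/s-1}\|H'\|_s\qquad(1\le s\le2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm2}(1)]
Use~\eqref{tail} with $m_0=2$. Use~\eqref{first} with $s=q$ and $H'=H_1$, together with~\eqref{Hm}. We obtain $\mathcal E(a,r)\lesssim r^{2/q-1}/N$, and so $D_N(k)\lesssim k^{2/q}/N$ by~\eqref{sum}. The exponent $q$ can be taken arbitrarily close to $2\kappa_0(c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}(1)]
For $c\ge\frac12$ this is Theorem~\ref{thm2}(1). Otherwise, take $p$, $q$ and $s=2q-1$ as in Proposition~\ref{pair}. That proposition and~\eqref{first} give $r[H_1]\lesssim r^{2/s-1}/N$. By~\eqref{tail}, the terms with $m\ge3$ contribute $\lesssim r^{3/q}N^{-3}$.

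For $m=2$, write $H_2=\Pi H_2+\bar H$, where $\bar H=\E[h\otimes h]$ is centred in both variables. Apply Lemma~\ref{bilinear} on the underlying probability space, with both functions equal to $N|h|$. By~\eqref{h2} and~\eqref{h3}, it gives $\|\bar H\|_s\lesssim N^{-2}$. Lemma~\ref{sym} and~\eqref{Hm} then yield
\[
\binom r2[H_2]\lesssim r^{3/q-1}N^{-2}+r^{2/s}N^{-2}.
\]
Summing over $r<k$, we get
\[
D_N(k)\lesssim\frac{k^{2/s}}N+\frac{k^{3/q}}{N^2}.
\]
Since $q\le\frac32$, we have $3/q\le4/s$, so the second term is at most the square of the first. As $D_N\le1$, it follows that $D_N(k)\lesssim k^{2/s}/N$. Finally, $s/2=\frac{1+p}{2(1-p)}$ tends to $\kappa(c)$ as $p\uparrow\min\{c,\frac13\}$.
\end{proof}

In the lower bounds we shall use the special case
\begin{equation}\label{two}
D_N(2)\lesssim1/N .
\end{equation}

\subsection{Proof of Theorem~\ref{thm1}(2)}\label{s3.4}

Let $a=a^{(N)}$. The gap condition implies that $\rho$ has a bounded density, so $c_*=c$. Choose $\lambda>1/(1-c)$ close to $1/(1-c)$, then $p<c$ close to $c$, and then $\kappa'$, so that
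\begin{equation}\label{param}
1+2c\lambda<2\kappa'<(1+p)\lambda,\qquad\kappa'<\kappa(c)+\varepsilon,\qquad\lambda(1-p)^2<1,\qquad2c\lambda<1 .
\end{equation}
The last inequality can be arranged because $c<\frac13$. Put
\[
k'=\lfloor N^{\kappa'}\rfloor,\quad\ell=N^{-\lambda},\quad d=N^{-1/(1-p)},\quad I_j=[a_j-\ell,a_j+\ell],\quad I=\bigcup_jI_j .
\]
Then $\ell\ll d\ll1/N$ and $d\ell^p\le\ell\le\ell^p/N$.

\smallskip\noindent\emph{Step I: no interval is visited twice.}
On the event in~\eqref{dens} we have $|a_J-y|\le|a_J-X'|$. We may therefore replace the exponent $c_n$ by $p$. By Lemma~\ref{neg}, for every admissible $\hat a$,
\begin{equation}\label{updens}
\mu_{\hat a}(y)\le\frac CN\sum_i|y-\hat a_i|^{p-1},
\end{equation}
where the $i$th term bounds the contribution of $J=i$.

Integrate~\eqref{updens} over $I_j$, first for $a$ and then for $b$. By the gap condition, the entries $a_i$ with $i\ne j$ contribute at most $C\ell$. By interlacing, so do the entries of $b$ other than the (at most two) neighbours of $a_j$. Any single entry contributes at most $C\ell^p/N$. Hence
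\[
\mu(I_j)\le C\ell^p/N,\qquad\mu_b(I_j)\le C\ell^p/N.
\]
If $b$ has no entry within $d$ of $a_j$, then even $\mu_b(I_j)\le C\ell+C\ell d^{p-1}/N\le C\ell$.

If $b$ has an entry $t$ within $d$ of $a_j$, then $w_j=|t-a_j||R_j(t)|\le\eta:=2Nd/d_0=o(1)$. By~\eqref{stick} and~\eqref{updens},
\begin{align*}
\PP(X\in I_j,\ w_j\le\eta)&\le\PP(X\in I_j,\ J\ne j)+\PP(J=j,\ B\le\eta,\ |X'-a_j|\le2\ell)\\
&\le C\ell+Cd\ell^p\le C\ell .
\end{align*}
Adding the two cases gives
\[
\PP(X_1,X_2\in I_j)=\E[\mu_b(I_j);X\in I_j]\le C\ell^{1+p}/N .
\]
By exchangeability, the probability that two of $X_1,\ldots,X_{k'}$ lie in the same $I_j$ is at most $C(k')^2\ell^{1+p}$. This tends to $0$ by~\eqref{param}.

\smallskip\noindent\emph{Step II: many intervals are visited.}
By~\eqref{stick}, $\mu(I)\ge\PP(1-B\le\ell)=N^{-c\lambda+o(1)}$. Let $\mathcal N$ be the number of $i\le k'$ with $X_i\in I$. By~\eqref{two} and~\eqref{param},
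\begin{equation}\label{cheb}
\frac{\operatorname{Var}\mathcal N}{(\E\mathcal N)^2}\le\frac1{k'\mu(I)}+\frac{D_N(2)}{\mu(I)^2}\longrightarrow0 .
\end{equation}
Since $\kappa'-c\lambda>\frac12$, there is $\delta>0$ such that $\mathcal N\ge m:=\lceil N^{1/2+\delta}\rceil$ with probability tending to one.

\smallskip\noindent\emph{Step III: independent samples cannot do both.}
Let $E_N$ be the event that at least $m$ of the first $k'$ coordinates lie in $I$, and that no two of the first $k'$ lie in the same $I_j$. We have shown that $P_k^a(E_N)\to1$. Under $\nu^{\otimes k}$, condition on which coordinates lie in $I$. The labels of their intervals are then i.i.d.\ on $\{1,\ldots,N\}$. By Maclaurin's inequality, $m$ such labels are distinct with probability at most
\[
m!\binom NmN^{-m}\le e^{-m(m-1)/(2N)}.
\]
This tends to $0$, uniformly in $\nu$.\qed

\subsection{Proofs of Theorem~\ref{thm2}(2) and (3)}

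\begin{proof}[Proof of (2)]
Choose $\lambda\in(\frac1{1-c},2)$ close to $\frac1{1-c}$, and $\kappa'<\kappa_0(c)+\varepsilon$ with $1+c\lambda<2\kappa'<\lambda$. Put $\ell=N^{-\lambda}$ and $r=\lfloor N^{\kappa'}/2\rfloor$. Let $E$ be the event that
\[
x_i\in[\tfrac13,\tfrac23]\quad\text{and}\quad|x_i+x_{i'}-1|\le2\ell\qquad\text{for some }i\le r<i'\le2r .
\]
Here $\mu$ is a Beta law whose parameters have positive limits. Its density is therefore bounded above and below on $[\frac14,\frac34]$, and $\mu^{\otimes k}(E)\le Cr^2\ell\to0$. We show that $P_k^{a^{(N)}}(E)\to1$.

Let $a^{[i]}$ be the spectrum after $i$ corner steps. By interlacing, it has at most $i$ entries outside $\{0,1\}$. Suppose that, in some step, a set of entries has total weight less than $\tau$. Setting these weights to zero and renormalising moves the unit vector $(\sqrt{w_j})_j$ by $O(\sqrt\tau)$. By Weyl's inequality, $X$ and $b$ then also move by $O(\sqrt\tau)$. This has two consequences.
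\begin{itemize}
\item If all the weight sits on $\{0,1\}$, then $1-X$ is a zero in~\eqref{step}. So for $i\le r$, the spectrum $a^{[i]}$ has an entry within $O(\sqrt\tau)$ of $1-X_i$, except with probability $O(r\theta\log N)$.
\item An entry of weight zero is a zero in~\eqref{step}. So a given entry is followed in the next spectrum by an entry within $O(\sqrt\tau)$ of it, except with conditional probability $O(\theta\log N)$.
\end{itemize}
Call an index $i\le r$ \emph{persistent} if each of $a^{[r]},\ldots,a^{[2r-1]}$ has an entry within $\tau^{1/3}$ of $1-X_i$. By these two facts, each $i$ is persistent with probability $1-O(r\theta\log N)=1-o(1)$. Hence all but $o(r)$ indices are persistent, with probability tending to one.

By~\eqref{two} and Chebyshev's inequality, there is a constant $\eta>0$ such that, with probability tending to one, at least $2\eta r$ of $X_1,\ldots,X_r$ lie in $[\frac13,\frac23]$. By exchangeability and Lemma~\ref{neg} applied to $b$, the points $X_1,\ldots,X_r$ are more than $2\tau^{1/3}$ apart, except with negligible probability.

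Let $\mathcal A_{i'}$ be the event that $a^{[i'-1]}$ has at least $\eta r$ entries within $\ell$ of the set
\[
\{1-X_i:\ i\le r,\ X_i\in[\tfrac13,\tfrac23]\}.
\]
We have shown that, with probability tending to one, $\mathcal A_{i'}$ holds for all $r<i'\le2r$. The event $\mathcal A_{i'}$ is determined by the first $i'-1$ steps. On it, by~\eqref{stick}, $X_{i'}$ falls within $\ell$ of one of those entries with conditional probability at least $\eta r\ell^{N\theta}/N$. In that case $E$ occurs. Hence
\[
P_k^{a^{(N)}}(E^c)\le o(1)+\exp(-\eta r^2\ell^{N\theta}/N)\longrightarrow0,
\]
because $2\kappa'>1+c\lambda$.
\end{proof}

\begin{proof}[Proof of (3)]
The variance of $X_1$ is $\sigma_N^2=\operatorname{Var}(\rho_N)/(1+N\theta)$, which is bounded below. The sum $X_1+\dots+X_N$ is deterministic, so exchangeability gives
\[
\operatorname{Var}(X_1+\dots+X_k)=k\sigma_N^2\,\frac{N-k}{N-1}.
\]
Suppose that $D_N(k)\to0$, and that $k\ge\eta N$ along a subsequence for some $\eta>0$. By the central limit theorem for bounded independent variables, $\sum_{i\le k}(X_i-\E X_i)/(\sigma_N\sqrt k)$ converges in law to a standard normal variable along this subsequence. Fatou's lemma gives $1\le1-\eta$, a contradiction.
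\end{proof}

\section{Discussions}\label{s4}

\subsection{Comparison with the setting of \texorpdfstring{\cite{Zh}}{Zhang}}

Theorem~\ref{thm2}(1) extends to unbounded spectra with $\max_j|a_j^{(N)}|\le N^{C}$, provided that $\rho_N$ converges weakly to a probability measure which is not a point mass. Indeed, after rescaling the spectrum into $[0,1]$, the proof of Lemma~\ref{neg} applies with $\delta$ replaced by a negative power of $N$. Its constant then becomes a power of $N$. The proof of Theorem~\ref{thm2}(1) uses that lemma only to show that certain errors are negligible, so it suffices to increase $A$. This covers the heavy-tailed spectra of~\cite[Assumption 1.1]{Zh} whenever $\rho$ is non-degenerate and has a finite moment of some positive order.

We compared the entries with the finite-$N$ law $\rho_N^{(N\theta)}$. Its limit $\rho^{(c)}$ can be distinguished much earlier. Take $c<\frac13$ and a spectrum as in Theorem~\ref{thm1}(2). Passing to the limit in~\eqref{updens} shows that $\rho^{(c)}$ has a bounded density, so $\rho^{(c)}(I)\le CN\ell$. Now take $c\lambda<\kappa'<\lambda-1$ in Section~\ref{s3.4}. By~\eqref{cheb}, one of $X_1,\ldots,X_{k'}$ lies in $I$ with probability tending to one. With probability tending to one, none of $k'$ independent samples from $\rho^{(c)}$ does. So $P_k^{a^{(N)}}$ and $(\rho^{(c)})^{\otimes k}$ are asymptotically singular already for $k\ge N^{c/(1-c)+\varepsilon}$.

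\subsection{What remains open}

Our results determine exponents, and do not describe the window $k=N^{\kappa+o(1)}$. For $c<\frac12$ and a limit $\rho$ with atoms, we have determined the exponent only for projections. We have not treated the Heckman--Opdam hypergeometric function.

\appendix
\section{Two inequalities}

Let $\mu$ be a probability measure. On functions of $m$ variables, let $\Pi=\prod_{i=1}^m(1-\E_i)$, where $\E_i$ integrates out the $i$th variable. The first lemma is a standard bound of von Bahr--Esseen type~\cite{vBE} for degenerate $U$-statistics.

\begin{lemma}\label{sym}
Let $1\le q\le2$, $m\le r$ and $H\in L^q(\mu^{\otimes m})$. Regard $\Pi H$ as a function of $r$ variables, and symmetrise over these. Then
\[
\|\Sym\Pi H\|_1\le\|\Sym\Pi H\|_q\le2^m\binom rm^{1/q-1}\|H\|_q .
\]
\end{lemma}

\begin{proof}
The operator $H\mapsto\Sym\Pi H$ has norm at most $2^m$ on $L^1$. The function $\Sym\Pi H$ is an average of $\binom rm$ terms, one for each set of $m$ variables. In $L^2$ these terms are orthogonal, and each has norm at most $\|H\|_2$. So the operator has norm at most $\binom rm^{-1/2}$ on $L^2$. Now apply the Riesz--Thorin theorem.
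\end{proof}

\begin{lemma}\label{bilinear}
Let $\mathsf m$ be a $\sigma$-finite measure. Let $f_z,g_z\ge0$ be jointly measurable, with $\int f_z\,\mathsf m(\dv z)\le M$ and $\int g_z\,\mathsf m(\dv z)\le M$ $\mu$-almost everywhere. Then, for $q\ge1$ and $s=2q-1$,
\[
\Big\|\int f_z\otimes g_z\,\mathsf m(\dv z)\Big\|_s^s\le2^sM^{s-1}\int\|f_z\|_q^q\,\|g_z\|_q^q\,\mathsf m(\dv z).
\]
\end{lemma}

\begin{proof}
Fix $x,y$, and write $f=f_z(x)$ and $g=g_z(y)$. H\"older's inequality for the measure $f\,\dv\mathsf m$ gives
\[
\Big(\int_{g\le f}fg\,\dv\mathsf m\Big)^s\le M^{s-1}\int_{g\le f}fg^{2q-1}\,\dv\mathsf m\le M^{s-1}\int f^qg^q\,\dv\mathsf m .
\]
The set $\{f<g\}$ is treated in the same way, with the roles exchanged. Add the two parts, and integrate over $x$ and $y$.
\end{proof}

\end{document}
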